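\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{On the Stability of Peer-to-Peer Queuing Systems:\\ A Short Proof for the $M/G/(M/M)$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a peer-to-peer (P2P) queuing system the servers come and go, as the jobs do. The $M/G/(M/M)$ model has independent Poisson arrivals of jobs and servers, i.i.d.\ workloads of finite mean, and exponential server lifetimes. A theorem of Li, Chen, Lee and Li states that this system is stable when the job load is below the average number of servers. We give a short, self-contained proof from conservation of work, the Cauchy--Schwarz inequality and the law of large numbers. It needs no Lyapunov function, discretization or truncation. Under the same load condition, the argument also bounds the mean return time to the empty state, for any lifetime distribution of finite mean.
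\end{abstract}

\section{Introduction}\label{sec:intro}

A classical queue has a fixed service capacity, and it is stable when work arrives more slowly than it can be served. In a P2P system the capacity is supplied by peers who join and leave. It is therefore random and unbounded, and at times it is zero. One expects that only its average matters for stability.

Li, Chen, Chiu and Chen \cite{iptps} confirmed this for exponential workloads. Li, Chen, Lee and Li \cite[Theorem~4]{source} extended the result to general workloads: the $M/G/(M/M)$ system is stable if the job load $\rho_c$ is less than the average number of servers $\rho_s$. Their proof passes to a chain with slotted time, lattice workloads and a cap on the number of servers. It then tunes two constants in a quadratic Lyapunov function and checks the drift in the interior and on three boundaries.

This paper proves the same theorem directly for the continuous-time system, from two observations.
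\begin{enumerate}
\item The servers cannot do more work than arrives. So if $\rho_c<\rho_s$, there are no jobs for a positive fraction of the time.
\item If there are no jobs and nothing arrives for a while, the servers leave too. So the whole system is empty for a positive fraction of the time.
\end{enumerate}
A state that is occupied for a positive fraction of the time has a finite mean return time, and stability follows. The only moment of the workload that is used is its mean.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:stability} contains the whole proof. Section~\ref{sec:cycle} draws from it a bound on the mean return time, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Dynamic models of P2P systems include the BitTorrent model of Qiu and Srikant \cite{qiu}. The queuing model studied here comes from \cite{iptps}. Besides the stability theorem, \cite{source} states conjectured bounds on the average queue length for exponential workloads. Zhang, Lee, Ye and Hu \cite{zhang} take up those bounds, and we do not consider them.

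There are also general approaches to queues with a varying service rate. One is Foster's drift criterion \cite{foster}, which is used in \cite{source}. Foss, Shneer and Tyurlikov \cite{fst} give an averaged version of it for Markov-modulated chains. Another is the construction of Loynes \cite{loynes,bb}. It extends the input to a stationary ergodic process on the whole time axis and writes the stationary workload as a supremum over the past, which is finite by the ergodic theorem. Mean return times then call for a further argument. Our proof uses neither a drift criterion nor a stationary version of the input. It obtains the mean return time first, and the stationary distribution comes with it.

The closest earlier method is the regenerative stability analysis surveyed by Morozov and Delgado \cite{md}. There a balance of work yields idle time, and idle time yields regeneration. We follow that outline and do not claim it as new. The renewal--reward theorem, the cycle formula for the stationary distribution \cite{asmussen} and the second moment method are also classical. Our contribution is to reduce the P2P theorem to the two estimates \eqref{eq:cs} and \eqref{eq:flush}, which handle the unbounded number of servers through its first two moments.

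\section{Queuing Model for Peer-to-Peer Systems}\label{sec:model}

We use the model of \cite{iptps,source}, with the notation in Table~\ref{tab:notation}. The four letters in $M/G/(M/M)$ describe job arrivals, workloads, server arrivals and server lifetimes, in that order.

\begin{table}[!htp]
\caption{Key Notation}\label{tab:notation}
\centering
\begin{tabular}{l|l}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$\lambda_c$, $\lambda_s$ & arrival rates of jobs and of servers\\
$\lambda=\lambda_c+\lambda_s$ & total arrival rate\\
$1/\mu_c$, $1/\mu_s$ & mean workload and mean server lifetime\\
$\rho_c=\lambda_c/\mu_c$ & work arriving per unit time\\
$\rho_s=\lambda_s/\mu_s$ & long-run average number of servers\\
\hline
$n_s(t)$ & number of servers present at time $t$\\
$X(t)$ & unfinished work at time $t$\\
$Z(t)=(X(t),n_s(t))$ & job-server process\\
$o=(0,0)$ & empty state\\
\hline
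\end{tabular}
\end{table}

The parameters $\lambda_c,\lambda_s,\mu_c,\mu_s$ are positive and finite. The assumptions are as follows.
\begin{enumerate}
\item Jobs and servers arrive in Poisson streams. Workloads are i.i.d.\ with an arbitrary distribution of mean $1/\mu_c$. Lifetimes are i.i.d.\ exponential. The two streams, the workloads and the lifetimes are independent.
\item Every server present works at unit rate whenever there is work.
\end{enumerate}
We take workloads to be positive, since discarding jobs of size zero changes neither $Z$ nor $\rho_c$.

Let $W(t)$ be the work arriving in $(0,t]$, so that $E[W(t)]=\rho_ct$. Then
\begin{equation}\label{eq:work}
0\le X(t)=X(0)+W(t)-\int_0^t n_s(u)\ind{X(u)>0}\,du,
\end{equation}
and $Z$ is a Markov process on $[0,\infty)\times\{0,1,2,\dots\}$. We write $E_z$ for expectation from the initial state $z$. Without a subscript, $P$ and $E$ refer to the initial state $o$.

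\section{System Stability}\label{sec:stability}

Let $T\le\infty$ be the first time at which $Z$ enters $o$ from another state. Thus $T$ is the return time to $o$ if $Z(0)=o$, and the hitting time of $o$ otherwise. In \cite{source}, stability means that the job-server process is positive recurrent and so has a stationary distribution. We prove it in the following strong form.

\begin{definition}[\textbf{Stability}]\label{def:stable}
The system is stable if $E_z[T]<\infty$ for every state $z$, and $Z$ has a unique stationary distribution.
\end{definition}

Start the system at $o$. At each return to $o$ no job or server remains, and the Poisson streams start afresh. The returns therefore cut the path into i.i.d.\ cycles distributed as the path on $[0,T)$, with the sequence ending if a cycle is infinite.

Our one tool is the law of large numbers for these cycles. We include its standard proof because $E[T]$ is not yet known to be finite. From now on $U$ denotes a time chosen uniformly in $[0,t]$, independently of the system.

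\begin{theorem}[\textbf{Renewal--reward}]\label{thm:rr}
Let $Z(0)=o$. Let $f\ge0$ be bounded and measurable, and suppose that $R=\int_0^Tf(Z(u))\,du$ has finite mean. Then, almost surely,
\begin{equation}\label{eq:rr}
\lim_{t\to\infty}\frac1t\int_0^tf(Z(u))\,du=\frac{E[R]}{E[T]},
\end{equation}
where the ratio is $0$ if $E[T]=\infty$. For each fixed $h\ge0$, $E[f(Z(U+h))]$ has the same limit.
\end{theorem}

\begin{IEEEproof}
Let $T_i$ and $R_i$ be the length and reward of cycle $i$. If $P(T=\infty)>0$, there are finitely many cycles, each with finite reward, and the limit is $0$. Otherwise, when $t$ lies in cycle $k+1$, the time average lies between
\[
\frac{R_1+\dots+R_k}{T_1+\dots+T_{k+1}}
\quad\text{and}\quad
\frac{R_1+\dots+R_{k+1}}{T_1+\dots+T_k}.
\]
The strong law, which also holds for nonnegative variables of infinite mean, gives \eqref{eq:rr}. A shift by $h$ changes the average by $O(h/t)$, so the last claim follows by bounded convergence.
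\end{IEEEproof}

We now state and prove Theorem~4 of \cite{source}.

\begin{theorem}[\textbf{Stability for $M/G/(M/M)$ systems}]\label{thm:main}
If $\rho_c<\rho_s$, then the $M/G/(M/M)$ system is stable.
\end{theorem}

\begin{IEEEproof}
Start the system at $o$.

\emph{1) There are often no jobs.}
By thinning of the server arrivals, $n_s(u)$ is Poisson with mean $\rho_s(1-e^{-\mu_su})$. Hence $E[n_s(U)^2]\le\rho_s+\rho_s^2$, and $E[n_s(U)]\to\rho_s$ as $t\to\infty$.

Taking expectations in \eqref{eq:work} and dividing by $t$ gives $E[n_s(U)\ind{X(U)>0}]\le\rho_c$. By the Cauchy--Schwarz inequality,
\begin{align}
E[n_s(U)]-\rho_c&\le E[n_s(U)\ind{X(U)=0}]\nonumber\\
&\le\sqrt{(\rho_s+\rho_s^2)\,P(X(U)=0)}.\label{eq:cs}
\end{align}
Since $\rho_c<\rho_s$, it follows that
\begin{equation}\label{eq:a}
\liminf_{t\to\infty}P(X(U)=0)\ge a:=\frac{(\rho_s-\rho_c)^2}{\rho_s+\rho_s^2}>0.
\end{equation}

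\emph{2) The whole system is often empty.}
Fix $h>0$. We have $Z(u+h)=o$ whenever
\begin{itemize}
\item[(i)] $X(u)=0$,
\item[(ii)] every server present at time $u$ has left by time $u+h$, and
\item[(iii)] no job or server arrives in $(u,u+h]$.
\end{itemize}
By the union bound, (ii) fails with probability at most $E[n_s(u)]e^{-\mu_sh}\le\rho_se^{-\mu_sh}$. Event (iii) has probability $e^{-\lambda h}$. It is independent of the pair (i), (ii), which concern only jobs and servers that arrived by time $u$. Averaging over $u\in[0,t]$ gives
\begin{equation}\label{eq:flush}
P(Z(U+h)=o)\ge e^{-\lambda h}\bigl(P(X(U)=0)-\rho_se^{-\mu_sh}\bigr).
\end{equation}
A cycle is at $o$ only until its first arrival, which takes mean time $1/\lambda$. Let $t\to\infty$ in \eqref{eq:flush}, using Theorem~\ref{thm:rr} with $f(z)=\ind{z=o}$ on the left and \eqref{eq:a} on the right:
\begin{equation}\label{eq:key}
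\frac{1}{\lambda E[T]}\ge e^{-\lambda h}\bigl(a-\rho_se^{-\mu_sh}\bigr).
\end{equation}
The right side is positive for large $h$. Therefore $E[T]<\infty$, that is, the empty state is positive recurrent. The remaining two steps are routine consequences.

\emph{3) Other initial states.}
Fix $(x,n)\ne o$. Two workload processes driven by the same jobs and servers have the same jumps and agree once they meet, so they never cross. Hence $E_{(y,n)}[T]\ge E_{(x,n)}[T]$ for $y\ge x$.

For the system started at $o$, let $G$ be the event that during $[0,1]$ exactly $n$ servers arrive, none leaves, and more than $x+n$ work arrives. Then $P(G)>0$. On $G$ we have $n_s(1)=n$ and $X(1)>x$. We also have $T>1$, because $o$ can be entered only when a server leaves. The Markov property at time $1$ gives
\[
P(G)\,E_{(x,n)}[T]\le E[T]<\infty.
\]

\emph{4) The stationary distribution.}
Define a probability measure $\pi$ by
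\[
\pi(f)=\frac{1}{E[T]}\,E\left[\int_0^Tf(Z(u))\,du\right]
\]
for bounded measurable $f\ge0$. Fix $h\ge0$ and put $g(z)=E_z[f(Z(h))]$. The Markov property gives $E[g(Z(U))]=E[f(Z(U+h))]$. Letting $t\to\infty$ and using Theorem~\ref{thm:rr}, we get $\pi(g)=\pi(f)$. So $\pi$ is stationary.

By step 3, $o$ is reached from every state, so the time average of $f(Z)$ tends to $\pi(f)$ almost surely from every state. Taking expectations under any stationary initial distribution $\nu$ gives $\nu(f)=\pi(f)$. So $\pi$ is unique.
\end{IEEEproof}

The number of jobs $n_c(t)$ is zero exactly when $X(t)=0$. The process $(n_c(t),n_s(t))$ therefore returns to $(0,0)$ at the same times as $Z$, and its mean return time is finite too.

\section{Study of Average Cycle Length}\label{sec:cycle}

Inequality \eqref{eq:key} is an explicit bound on the mean time between returns to the empty state. Its derivation makes little use of the exponential lifetimes, and it carries over to $M/G/(M/G)$ systems.

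\begin{theorem}[\textbf{Cycle length for $M/G/(M/G)$ systems}]\label{thm:cycle}
In the model of Section~\ref{sec:model}, let the lifetimes instead be i.i.d.\ copies of any positive random variable $S$ with finite mean $1/\mu_s$. Suppose that $\rho_c<\rho_s$ and the system starts empty. With $a$ as in \eqref{eq:a}, for every $h>0$,
\begin{equation}\label{eq:general}
\frac{1}{\lambda E[T]}\ge e^{-\lambda h}\bigl(a-\lambda_sE[(S-h)^+]\bigr).
\end{equation}
In particular $E[T]<\infty$. If $S$ is exponential, then
\begin{equation}\label{eq:explicit}
E[T]\le\frac{2}{\lambda a}\left(\frac{2\rho_s}{a}\right)^{\lambda/\mu_s}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The process $Z$ need not be Markov, but its cycles are still i.i.d., so Theorem~\ref{thm:rr} holds. The variable $n_s(u)$ is Poisson with mean $\lambda_sE[\min(S,u)]$, which increases to $\rho_s$. Thus step 1 is unchanged. In step 2, the probability that (ii) fails is at most the expected number of servers present at both $u$ and $u+h$, namely
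\[
\lambda_s\int_0^uP(S>v+h)\,dv\le\lambda_sE[(S-h)^+].
\]
This proves \eqref{eq:general}. Its right side is positive for large $h$ because $E[S]<\infty$.

For exponential $S$, take $h=\mu_s^{-1}\log(2\rho_s/a)$, which is positive since $a<\rho_s$. Then $\lambda_sE[(S-h)^+]=\rho_se^{-\mu_sh}=a/2$, and \eqref{eq:explicit} follows.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have given a direct proof that the $M/G/(M/M)$ system is stable when $\rho_c<\rho_s$. Conservation of work forces the job queue to be empty for a positive fraction of the time, and a pause in the arrivals then empties the whole system.

Under the same load condition, these two estimates bound the mean cycle length for any lifetime distribution of finite mean. The argument relies on Poisson arrivals, and it does not address $G/G/(G/G)$ systems.

\end{document}
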